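\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,algorithm,algpseudocode,hyperref}

\newcommand{\mat}[1]{\mathbf{#1}}
\newcommand{\low}{\mathbf{low}}
\newcommand{\F}{\mathbb{F}_2}
\newcommand{\reg}[2]{[\![#1]\!]_{\mathsf{#2}}}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\newtheorem{remark}[theorem]{Remark}

\title{Between Lazy and Exhaustive:\\ A Conditional Cubic Lower Bound for Persistent Cycle Representatives}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Morozov and Skraba compute the cycle representatives of the lazy and the exhaustive persistence reductions in matrix multiplication time. We ask how far this extends to the reductions in between. Our main result concerns the mixed reduction of Bauer et al., which keeps the shortest cycle it meets in an exhaustive sweep and runs in $O(n^3)$ time. Assuming the 3-Orthogonal Vectors hypothesis, no $O(n^{3-\varepsilon})$-time algorithm can return, for every finite bar, a death representative at most $n^{\delta}$ times as long as the mixed one, where $\delta>0$ depends only on $\varepsilon$. This holds for two-dimensional simplicial filtrations over $\F$. Under the same assumptions, the output of the swap reduction cannot be computed in $O(n^{3-\varepsilon})$ time either. In contrast, matrix multiplication time suffices for every reduction that makes its choice at a matrix entry in constant time, from what has happened below and to the left of that entry. Finally, for general (dense) boundary matrices, converting between lazy and exhaustive representatives is as hard as multiplying matrices, in both directions.
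\end{abstract}

\section{Introduction}

The persistence diagram of a filtration~\cite{ELZ} is unique, but the cycles that represent its points are not. They are usually read off a decomposition $\mat R=\mat D\mat V$ of the $n\times n$ boundary matrix~\cite{CEM}, and they depend on which column additions the algorithm makes. Morozov and Skraba~\cite{MS} treat the two extremes. The lazy reduction stops as soon as a column has its pivot, and the exhaustive reduction goes on to cancel every entry it can. Both take cubic time as usually written, yet their outputs can be computed in matrix multiplication time $O(n^\omega)$, as was known for the diagram~\cite{MMS}. One may hope that the same is true of other simple variants of the algorithm.

A natural reason to choose between the extremes is to obtain short cycles. Finding the shortest ones is NP-hard~\cite{CF,DHM}, so one turns to heuristics. Bauer et al.~\cite{sparse} describe two that compare column lengths, both implemented in the PHAT library. The \emph{mixed} reduction sweeps each column exhaustively and keeps the shortest valid column it has seen. The \emph{swap} reduction keeps the shorter of two columns whose lowest entries collide.

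We show that neither can be accelerated by a polynomial factor, unless the 3-Orthogonal Vectors (3-OV) hypothesis fails. The hard inputs are two-dimensional simplicial filtrations, with coefficients in $\F$. For the swap reduction, the bound applies to computing its output (Theorem~\ref{thm:swap}). For the mixed reduction, it applies even to approaching its quality: an algorithm may choose any death representatives, by any method, as long as each is within a factor $n^{\delta}$ of the length of the mixed cycle for the same bar. For each $\varepsilon>0$ there is a $\delta>0$ for which this cannot be done in $O(n^{3-\varepsilon})$ time (Theorem~\ref{thm:mixed}). The exponent $3$ is tight, since the mixed reduction attains it.

Two further results need no hypothesis. First, one short recursion computes all \emph{local} reductions in matrix multiplication time (Theorem~\ref{thm:local}). These reductions may be adaptive, but they decide without looking at the working matrix above the current row. They include both reductions of~\cite{MS}. Second, Morozov and Skraba ask whether lazy and exhaustive representatives can be converted into each other without repeating the reduction, and they expect no asymptotic gain. We prove that, for general boundary matrices, each direction is as hard as matrix multiplication (Theorem~\ref{thm:convert}).

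Earlier lower bounds within polynomial time are of two kinds. Worst-case filtrations~\cite{M05,CY,GW} show that a particular algorithm is slow; as~\cite{MS} demonstrates, its output may still be computable faster. Reductions from sparse linear algebra~\cite{EP,CPS,KM} apply to all algorithms, but they start from problems that can be solved in $O(n^\omega)$ time. We know of no earlier cubic lower bound, valid for all algorithms, on choosing representatives in ordinary persistence when cubic time suffices.

\section{Preliminaries}

We consider filtrations $\emptyset=K_0\subset K_1\subset\dots\subset K_n$ that add one cell at a time. The rows and columns of the boundary matrix $\mat D$ follow this order. Section~\ref{sec:local} works over any field. Sections~\ref{sec:matrix} and~\ref{sec:length} work over $\F$.

\paragraph{Notation.}
\begin{itemize}
\item $\mat M[I,J]$ is the submatrix with rows $I$ and columns $J$, and $\mat M[\cdot,j]$ is a column. Rows with larger index are \emph{lower}.
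\item The \emph{length} $|x|$ of a vector is its number of non-zero entries. The lowest non-zero row of $\mat R[\cdot,j]$ is $\low(j)$.
\item $\omega\ge2$ is any exponent for which $n\times n$ matrices can be multiplied in $O(n^\omega)$ time.
\item For $u,v\in\F^d$, the entrywise product is $u\circ v$. For $S\subseteq\{1,\dots,d\}$ we put $u^S=\prod_{k\in S}u[k]$. Logarithms are binary.
\end{itemize}

\subsection{Persistence Algorithms}

Algorithm~\ref{alg:rule} sweeps each column from the bottom up. Until the column has a pivot, its additions are \emph{forced}. The later ones are \emph{optional}, and a rule chooses their coefficients. For every rule, $\mat R$ is reduced, $\mat U$ is unit upper-triangular, and $\mat D=\mat R\mat U$. We put $\mat V=\mat U^{-1}$.

\begin{algorithm}[h]
\caption{Reduction with a rule}\label{alg:rule}
\begin{algorithmic}[1]
\State $\mat R\gets\mat D$, $\mat U\gets\mat I$
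\For{$j=1,\dots,n$}
  \For{$i=n,\dots,1$} \Comment{visit position $(i,j)$}
    \State $x\gets\mat R[i,j]$
    \If{$i=\low(k)$ for some $k<j$}
      \State $\alpha\gets x/\mat R[i,k]$ if column $j$ has no pivot yet; otherwise the rule chooses $\alpha$
      \State $\mat R[\cdot,j]\gets\mat R[\cdot,j]-\alpha\,\mat R[\cdot,k]$, \quad $\mat U[k,j]\gets\alpha$
    \ElsIf{$x\ne0$ and column $j$ has no pivot yet}
      \State declare $(i,j)$ the pivot of column $j$
    \EndIf
  \EndFor
\EndFor
\end{algorithmic}
\end{algorithm}

The \textbf{lazy} rule takes $\alpha=0$, and the \textbf{exhaustive} rule takes $\alpha=x/\mat R[i,k]$. The latter agrees with the look-ahead form in~\cite{MS}: both subtract from column $j$ the unique combination of earlier non-zero columns of $\mat R$ that clears their pivot rows.

\paragraph{Mixed and swap.}
The \textbf{mixed reduction}~\cite[Section~3.5]{sparse} sweeps column $j$ with the exhaustive rule. Among all values that the column takes from the moment its pivot is found, it stores a shortest one as $\mat R[\cdot,j]$. Later columns use this stored value. In effect, it performs the best initial segment of the optional additions. Our results hold however ties are broken.

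The \textbf{swap reduction}~\cite[Section~3.1]{sparse} follows the lazy one, with one change. Before each addition, it exchanges the two columns if the one being reduced is strictly shorter than the stored one. Both reductions take $O(n^3)$ time. All these algorithms make sense for an arbitrary matrix in place of $\mat D$.

\subsection{Cycle Representatives}

The pivots $(i,j)$ do not depend on the rule; they are the finite bars. A \emph{death representative}, or simply a \emph{representative}, of the bar $(i,j)$ is a cycle in $K_i$ that contains the $i$-th cell and bounds in $K_j$. Equivalently, it is a combination of the first $j$ columns of $\mat D$ whose lowest non-zero row is $i$. We use the second description for arbitrary matrices as well. The column $\mat R[\cdot,j]$ computed by Algorithm~\ref{alg:rule}, or by the mixed reduction, is a representative.

\subsection{Orthogonal Vectors}

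An instance of 3-OV consists of vectors $a_i,b_j,c_t\in\{0,1\}^d$ for $1\le i,j,t\le N$. A triple $(i,j,t)$ is \emph{orthogonal} if $a_i\circ b_j\circ c_t=0$. The task is to decide whether such a triple exists. In the lower bounds, algorithms run on a word RAM and may be randomized with bounded error.

\begin{hypothesis}[3-OV]\label{hyp}
For no $\varepsilon>0$ can 3-OV be solved in time $N^{3-\varepsilon}d^{O(1)}$.
\end{hypothesis}

\begin{remark}
This is the moderate-dimension form of the hypothesis; see~\cite{GIKW,ABDN}. It follows from the Strong Exponential Time Hypothesis~\cite{W05}, whose refutation has recently been announced along with that of several other fine-grained hypotheses; see~\cite[Section~1.3]{BG}. We assume none of those, and we know of no algorithm that violates Hypothesis~\ref{hyp}. Our reductions also preserve exponents up to an arbitrarily small loss. They therefore rule out $O(n^\omega)$ time as long as the exponent of 3-OV exceeds $\omega$.
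\end{remark}

\section{Matrix Preliminaries}\label{sec:matrix}

The hard matrices of Section~\ref{sec:length} are dense, whereas a simplicial boundary matrix is sparse. Our first lemma bridges this gap. The other two express 3-OV in terms of lengths of vectors.

\paragraph{From matrices to filtrations.}
A matrix $\mat M$ with $\ell$ rows is \emph{built by $g$ additions} if all its columns occur in a sequence of $\ell+g$ vectors of the following form: the first $\ell$ terms are the unit vectors, and every other term is the sum of the terms at two different earlier positions. Encoding a matrix by surfaces glued to circles goes back to Edelsbrunner and Parsa~\cite{EP}. Here the size of the complex depends on the number of additions, and we also control how the reductions run.

\begin{lemma}\label{lem:realize}
Let $\mat M$ have $\ell$ rows and distinct non-zero columns, and let it be built by $g$ given additions. In $O(\ell+g)$ time one can construct a filtration of a two-dimensional simplicial complex with $O(\ell+g)$ simplices, a triangle $\tau_j$ for each column $j$ of $\mat M$, and a linear map $\Gamma$ from $\F^\ell$ to $1$-cycles with $|\Gamma(x)|=3|x|$, such that:
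\begin{enumerate}
\item for the lazy, mixed and swap reductions, the final columns of the triangles $\tau_j$ are the images under $\Gamma$ of the final columns in a run of the same reduction on $\mat M$;
\item if column $j$ of $\mat M$ has a pivot, the representatives of the bar ended by $\tau_j$ are the images under $\Gamma$ of the representatives of that pivot.
\end{enumerate}
\end{lemma}

\begin{proof}
Remove three vertex-disjoint open triangles from a triangulated sphere, and attach a collar of six triangles along each hole. The resulting surface $\Pi$ is bounded by three disjoint $3$-cycles, and every simplex outside its boundary has an interior vertex.

Take a disjoint $3$-cycle $C_v$ for each term $v$ of the sequence, and write $C_1,\dots,C_\ell$ for those of the first $\ell$ terms. For each addition $v=v'+v''$, glue a copy $\Pi_v$ of $\Pi$ to $C_v,C_{v'},C_{v''}$, using new interior vertices. For each column $j$, choose a term $v$ equal to it and fill $C_v$ with a triangle $\tau_j$. The result is a simplicial complex. Put $\Gamma(x)=\sum_i x[i]\,C_i$.

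Call the triangles of the surfaces \emph{auxiliary}. Root a spanning tree of the dual graph of $\Pi_v$ at a triangle with an edge on $C_v$, and call that edge the \emph{entry edge} of the root. The entry edge of any other triangle is the edge it shares with its parent. Order the simplices as follows:
\begin{itemize}
\item the vertices, then the edges of $C_1,\dots,C_\ell$, one cycle after another;
\item the other edges that are not entry edges;
\item the entry edges, surface by surface in the order of the sequence, with children before parents;
\item the auxiliary triangles, in the reverse order of their entry edges;
\item the triangles $\tau_1,\tau_2,\dots$.
\end{itemize}
If an auxiliary triangle contains an entry edge other than its own, that edge belongs to one of its children or to an earlier surface. So its own entry edge is its last edge. Its column therefore lies entirely above the pivots of the preceding triangles and receives no addition.

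Let $B_0$ be the span of the auxiliary columns. Their pivots are distinct, so every non-zero vector of $B_0$ contains an entry edge. The triangles of $\Pi_v$ have total boundary $C_v+C_{v'}+C_{v''}$. By induction, $C_v\equiv\Gamma(v)$ modulo $B_0$.

While the column of $\tau_j$ contains an entry edge, the addition of an auxiliary column is forced. This causes no swap, since a non-zero cycle has at least three edges. When no entry edge is left, the column is congruent to $\Gamma(\mat M[\cdot,j])$ modulo $B_0$, and hence equal to it. From then on only columns of the form $\Gamma(x)$ are involved. The last edge of $C_i$ plays the part of row $i$, and all lengths are tripled. This proves (1) by induction on $j$.

For (2), the columns up to $\tau_j$ that are supported on edges span the sum of $B_0$ and the image under $\Gamma$ of the span of the first $j$ columns of $\mat M$. The bar starts at an edge of some $C_i$ with $i\le\ell$. So a representative contains no entry edge, and its component in $B_0$ is zero.
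\end{proof}

\paragraph{Orthogonality as a length.}
Fix a 3-OV instance with $N\ge2$ and an integer constant $s\ge1$. From now on $S$ ranges over the subsets of $\{1,\dots,d\}$ of size at most $s$. Their number $r$ satisfies $d+1\le r\le(d+1)^s$. The next lemma combines the Hadamard code with the probabilistic polynomials of Razborov and Smolensky~\cite{Raz,Smo}, which were applied to orthogonal vectors in~\cite{AWY}.

\begin{lemma}\label{lem:weight}
For some even $H$ with $N\le H\le2N^{1+4/s}$, one can sample vectors $y_S\in\F^H$ in time $H(r\log N)^{O(1)}$ such that the following holds with probability at least $1-1/N$. For all $j$ and $t$, the vector
\[
x_{jt}=\sum_S b_j^S\,c_t^S\,y_S
\]
has length at most $H/2$, and the inequality is strict if and only if $(i,j,t)$ is orthogonal for some $i$.
\end{lemma}

\begin{proof}
Let $p=\lceil(4\log N)/s\rceil$ and $H=2^pN$. Choose independent uniform $\rho_{kl}\in\F^d$ for $k\le p$ and $l\le s$. Define $h:\F^d\to\F^p$ by
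\[
h(u)[k]=1+\prod_{l=1}^s\bigl(1+\langle\rho_{kl},u\rangle\bigr).
\]
Then $h(0)=0$, while a fixed $u\ne0$ has $h(u)=0$ with probability $2^{-ps}\le N^{-4}$. So with probability at least $1-1/N$, the vector $h(a_i\circ b_j\circ c_t)$ vanishes exactly for the orthogonal triples.

For $\zeta\in\F^p$, the function $\langle\zeta,h(u)\rangle$ has degree at most $s$. Expand it as $\sum_S\theta_{\zeta,S}\,u^S$. Index the $H$ coordinates by pairs $(i,\zeta)$ and put $y_S[i,\zeta]=\theta_{\zeta,S}\,a_i^S$. Then
\[
x_{jt}[i,\zeta]=\langle\zeta,h(a_i\circ b_j\circ c_t)\rangle .
\]
Thus $i$ contributes nothing to $|x_{jt}|$ if $(i,j,t)$ is orthogonal, and exactly $2^{p-1}$ otherwise.
\end{proof}

\paragraph{Orthogonality as a gap.}
The lengths in Lemma~\ref{lem:weight} may differ only slightly. To obtain a large gap, we reduce 3-OV to a nearest codeword problem. The relevance of that problem to short representatives is noted in~\cite{sparse}, and gap versions are known to be hard in several senses~\cite{ABSS,BBE}. We need a size linear in $N$ and an explicit short vector, so we give a direct construction.

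\begin{lemma}\label{lem:gap}
Let $\kappa\ge2$ be an integer. There are an even $m=O(\kappa d\log N)$ and, with $w=20m^2$, a randomized construction of vectors $\hat a_i,\hat b_j,\hat c_t\in\F^m$ and an affine map $\Phi(\xi)=\mat W\xi+f$. The argument $\xi$ consists of $3N$ matrices $\xi^a_i,\xi^b_j,\xi^c_t\in\F^{m\times m}$. The matrix $\mat W$ has $O(Nw+\kappa m^3w)$ rows, its columns have length $O(\kappa m^3w)$, and the construction takes $N(\kappa m)^{O(1)}$ time. With probability at least $1-2/N$:
\begin{enumerate}
\item the $\hat a_i$ are pairwise distinct, and so are the $\hat b_j$ and the $\hat c_t$;
\item if $(i,j,t)$ is orthogonal, then $|\Phi(\xi)|\le3w$ for the $\xi$ whose only non-zero matrices are
\[
\xi^a_i=\hat b_j\hat c_t^{\,T},\qquad \xi^b_j=\hat a_i\hat c_t^{\,T},\qquad \xi^c_t=\hat a_i\hat b_j^{\,T};
\]
\item if no triple is orthogonal, then $|\Phi(\xi)|\ge\kappa w/4$ for every $\xi$.
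\end{enumerate}
\end{lemma}

\begin{proof}
Let $L=2\lceil(\kappa+1)\log(N+1)\rceil$ and $m=L(d+1)$. Choose \emph{tags} $\varphi_1,\dots,\varphi_N\in\F^L$ with first coordinate $1$ and all other coordinates independent and uniform. There are at most $(N+1)^\kappa$ non-empty sets of at most $\kappa$ indices, and the tags of each sum to zero with probability at most $2^{1-L}$. So with probability at least $1-1/N$, any $\kappa$ or fewer tags are linearly independent. Put
\[
\hat a_i=\bigl(\varphi_i,\ a_i[1]\varphi_i,\ \dots,\ a_i[d]\varphi_i\bigr),
\]
and define $\hat b_j$ and $\hat c_t$ in the same way. We number the $d+1$ segments of these vectors from $0$. Distinct tags give (1).

Next choose a uniformly random linear map $G:\F^{m\times m}\to\F^w$. By Hoeffding's inequality, a fixed non-zero matrix has an image shorter than $w/4$ with probability at most $e^{-w/8}$. As $2^{m^2}e^{-w/8}\le e^{-m^2}\le1/N$, we may assume that no non-zero matrix does.

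Given $\xi$, define three tensors in $\F^m\otimes\F^m\otimes\F^m$:
\begin{align*}
\mu_a[\alpha,\beta,\gamma]&=\textstyle\sum_i\hat a_i[\alpha]\,\xi^a_i[\beta,\gamma],\\
\mu_b[\alpha,\beta,\gamma]&=\textstyle\sum_j\hat b_j[\beta]\,\xi^b_j[\alpha,\gamma],\\
\mu_c[\alpha,\beta,\gamma]&=\textstyle\sum_t\hat c_t[\gamma]\,\xi^c_t[\alpha,\beta].
\end{align*}
Consider the following $O(m^3)$ affine equations in $\xi$:
\begin{equation}\label{eq:system}
\mu_a=\mu_b=\mu_c,\qquad \mu_a[1,1,1]=1,\qquad
\mu_a[\alpha,\beta,\gamma]=0\ \text{ if $\alpha,\beta,\gamma$ all lie in one segment $k\ge1$.}
\end{equation}
The vector $\Phi(\xi)$ lists the images under $G$ of the $3N$ matrices, followed by $\kappa w$ copies of the residual of each equation. The bounds on size and time follow.

For the $\xi$ in (2), all three tensors equal $\hat a_i\otimes\hat b_j\otimes\hat c_t$. Its restriction to segment $k\ge1$ in all three positions is $a_i[k]b_j[k]c_t[k]\,\varphi_i\otimes\varphi_j\otimes\varphi_t=0$. So~\eqref{eq:system} holds, and only three images under $G$ are non-zero.

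For (3), suppose that $|\Phi(\xi)|<\kappa w/4$. Then~\eqref{eq:system} holds, and fewer than $\kappa$ of the matrices are non-zero. Let $I,J,T$ index the non-zero matrices of the three kinds. Let $E_a,E_b,E_c$ be the spans of the corresponding vectors $\hat a_i$, $\hat b_j$, $\hat c_t$. The common value $\mu$ of the three tensors lies in
\[
(E_a\otimes\F^m\otimes\F^m)\cap(\F^m\otimes E_b\otimes\F^m)\cap(\F^m\otimes\F^m\otimes E_c)=E_a\otimes E_b\otimes E_c,
\]
as one sees by extending bases of the three subspaces. Hence $\mu=\sum_{I\times J\times T}\lambda_{ijt}\,\hat a_i\otimes\hat b_j\otimes\hat c_t$, and some coefficient is non-zero because $\mu[1,1,1]=1$. For each $k\ge1$, the last equations in~\eqref{eq:system} give
\[
\sum_{I\times J\times T}\lambda_{ijt}\,a_i[k]\,b_j[k]\,c_t[k]\ \varphi_i\otimes\varphi_j\otimes\varphi_t=0 .
\]
The tensors $\varphi_i\otimes\varphi_j\otimes\varphi_t$ in this sum are linearly independent. So every triple with $\lambda_{ijt}\ne0$ is orthogonal.
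\end{proof}

\section{Local Reductions}\label{sec:local}

We begin with what matrix multiplication can do. In Algorithm~\ref{alg:rule}, the entry $\mat R[i,j]$ is final once $(i,j)$ has been visited, since the later additions to column $j$ use pivots above row $i$. The \emph{record} of a position consists of $x$, $\alpha$, the final entry, whether it is a pivot, and $O(1)$ words that the rule may write there.

A rule is \textbf{local} if it takes constant time at each position $(i,j)$ and reads only the original input, the value $x$, and the records of other positions $(i',j')$ with $i'\ge i$ and $j'\le j$. The lazy and exhaustive rules are local. So are rules that limit the number of optional additions per column, that limit how often each pivot is used optionally, or that cancel only the pivots of bars below a given persistence.

\subsection{Fast Local Algorithm}

We split rows and columns at the same time. This is the pattern of Valiant's parsing algorithm~\cite{Val} and of the rank profile algorithm of Dumas, Pernet and Sultan~\cite{DPS}. Pad $\mat D$ with zeros so that $n$ is a power of two. For intervals $I$ and $J$, let
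\[
Q(I,J)=\{k<\min J:\ \text{column $k$ has a pivot and }\low(k)>\max I\}.
\]
Algorithm~\ref{alg:block} is first called on all rows and columns, with $\mat X=\mat D$ and $\mat U=\mat I$. The pivots found so far are kept in two arrays, indexed by row and by column.

\begin{algorithm}[h]
\caption{Block$(I,J,\mat X)$}\label{alg:block}
\begin{algorithmic}[1]
\If{$I=\{i\}$ and $J=\{j\}$}
  \State visit $(i,j)$ with $x=\mat X[i,j]$, writing only its record, $\mat R[i,j]$, and the entry of $\mat U$ if there is one
\Else
  \For{the quadrants $I'\times J'$ in the order lower left, lower right, upper left, upper right}
    \State $\Delta\gets Q(I',J')\setminus Q(I,J)$
    \State Block$\bigl(I',J',\ \mat X[I',J']-\mat R[I',\Delta]\,\mat U[\Delta,J']\bigr)$
  \EndFor
\EndIf
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:local}
For every local rule, the matrices $\mat R,\mat U,\mat V$ of Algorithm~\ref{alg:rule} can be computed in $O(n^\omega)$ operations if $\omega>2$, and in $O(n^2\log n)$ operations if $\omega=2$.
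\end{theorem}

\begin{proof}
If one position lies weakly below and weakly to the left of another, Algorithm~\ref{alg:block} visits it first: consider the smallest block that contains both. The visits inside a block are consecutive. So when the call on $I'\times J'$ is prepared, all positions outside it with row at least $\min I'$ and column at most $\max J'$ have been visited. They include the pivots of the columns $k\in\Delta$, the positions $(i,k)$ with $i\in I'$, and the positions $(\low(k),j)$ with $j\in J'$, at which $\mat U[k,j]$ is set. Thus everything used in the update is known.

Since $Q(I,J)\subseteq Q(I',J')$ and the set is empty at the root, every call satisfies
\[
\mat X=\mat D[I,J]-\mat R[I,Q(I,J)]\cdot\mat U[Q(I,J),J].
\]
At a leaf this is $\mat D[i,j]-\sum_{k<j,\ \low(k)>i}\mat R[i,k]\,\mat U[k,j]$, which is the value $x$ in Algorithm~\ref{alg:rule}. By locality and induction on the visits, the two algorithms produce the same records.

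Every $k\in\Delta$ has $k\in J$ or $\low(k)\in I$. In a block of side $b$, the set $\Delta$ therefore has at most $2b$ elements and is found in $O(b)$ time. The running time satisfies $T(b)=4T(b/2)+O(b^\omega)$, which gives the stated bounds. Finally, inverting the triangular matrix $\mat U$ takes $O(n^\omega)$ operations~\cite[Appendix~A]{MS}.
\end{proof}

\subsection{Converting Between Lazy and Exhaustive}

Any matrix $\mat M$ defines a filtered chain complex with $\mat D=\left[\begin{smallmatrix}0&\mat M\\0&0\end{smallmatrix}\right]$. Over a finite prime field, this is the reduced chain complex of a wedge of circles with disks attached. Hiding a product in a block elimination is a classical device, used for two-parameter presentations in~\cite{DLM}. Here we must also keep the product out of all the matrices handed to the converter.

\begin{theorem}\label{thm:convert}
Suppose an algorithm takes an arbitrary $n\times n$ boundary matrix $\mat D$ with its lazy $\mat R,\mat V,\mat U$ and returns the exhaustive $\mat R$ in time $T(n)$, where $T$ is non-decreasing. Then $k\times k$ matrices can be multiplied in time $T(7k)+O(k^2)$. The same holds with lazy and exhaustive interchanged.
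\end{theorem}

\begin{proof}
Let $\mat X$ and $\mat Y$ be the factors. For the first direction, take
\[
\mat M=\begin{bmatrix}\mat X&0\\\mat I&\mat Y\\0&\mat I\end{bmatrix},
\qquad
\mat R_{\mathrm{exh}}=\begin{bmatrix}\mat X&-\mat X\mat Y\\\mat I&0\\0&\mat I\end{bmatrix}.
\]
The matrix $\mat M$ is already reduced, so its lazy decomposition is $\mat R=\mat M$ and $\mat V=\mat U=\mat I$. The exhaustive reduction subtracts the first block column, times $\mat Y$, from the second.

For the other direction, take
\[
\mat M=\begin{bmatrix}\mat X&\mat X&0\\0&\mat I&-\mat Y\\0&0&\mat I\\\mat I&0&\mat Y\end{bmatrix},
\qquad
\mat R_{\mathrm{lazy}}=\begin{bmatrix}\mat X&\mat X&-\mat X\mat Y\\0&\mat I&-\mat Y\\0&0&\mat I\\\mat I&0&0\end{bmatrix},
\qquad
\mat R_{\mathrm{exh}}=\begin{bmatrix}\mat X&\mat X&0\\0&\mat I&0\\0&0&\mat I\\\mat I&0&0\end{bmatrix}.
\]
The forced additions subtract the first block column, times $\mat Y$, from the third. The optional ones add the second block column, times $\mat Y$, which cancels the product. The exhaustive $\mat V$ and $\mat U$ differ from the identity only in their last block columns, which are $(-\mat Y;\mat Y;\mat I)$ and $(\mat Y;-\mat Y;\mat I)$.

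In both cases the input is written down in $O(k^2)$ time, and the output contains $-\mat X\mat Y$.
\end{proof}

\section{Reductions Guided by Length}\label{sec:length}

The length of a column depends on entries above the current row, which a local rule cannot see. We show that comparing lengths lets a reduction search $N^3$ triples: the columns supply the index $j$, the steps of the sweep supply $t$, and the length counts over $i$. We start with the swap reduction, where this idea suffices. Throughout, we use the vectors of Lemma~\ref{lem:weight}, put $\Lambda_j=\{S: b_j^S=1\}$, and identify a row with its unit vector.

\begin{theorem}\label{thm:swap}
Let $2\le\chi\le3$ and $\eta>0$. Suppose the matrix returned by the swap reduction over $\F$ can be computed in $O(n^\chi)$ time for all two-dimensional simplicial filtrations with $n$ simplices. Then 3-OV can be solved in time $N^{\chi+\eta}d^{O(1)}$.
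\end{theorem}

\begin{proof}
Take $s=\lceil12/\eta\rceil$ and $\lambda=H+r+3$. We use rows $e(t,\rho)$, where $1\le t\le N+1$ and $\rho$ runs through the sets $S$ and then two symbols $+$ and $-$. From the bottom up, the matrix has the rows $e(t,\rho)$ with $t\le N$ in lexicographic order, rows $u_1,\dots,u_N$, and the rows $e(N+1,\rho)$. Above them are three blocks: $H$ rows that carry the vectors $y_S$, a block of $\lambda+H/2-2$ rows with indicator vector $\pi$, and $\lambda$ rows of padding.

The first columns are the \emph{helpers}
\[
e(t,S)+e(t+1,S)+(c_{t-1}^S+c_t^S)\,y_S,
\qquad
e(t,\pm)+e(t+1,\pm)+\pi
\qquad(1\le t\le N),
\]
where we set $c_0^S=0$. Their lowest rows are distinct, so they are already reduced. They are followed by one column for each $j$. It is the sum of $u_j$, the rows $e(1,\rho)$ for $\rho\in\Lambda_j\cup\{+,-\}$, and an initial segment of the padding that makes its length exactly $\lambda$.

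Follow column $j$ as long as no swap has occurred. For each $t$ in turn, it receives the helpers $(t,\rho)$ with $\rho\in\Lambda_j\cup\{+,-\}$, and it ends with pivot $u_j$. It always has exactly $\lambda$ non-zero entries outside the blocks of the $y_S$ and of $\pi$. A helper $(t,S)$ has length at most $H+2<\lambda$ and causes no swap. On reaching $(t,-)$, the column contains $\pi$ and is longer than the helper. On reaching $(t,+)$, it has length $\lambda+|x_{jt}|$, while the helper has length $\lambda+H/2$.

By Lemma~\ref{lem:weight}, a swap occurs if and only if there is an orthogonal triple. The first swap shortens a helper, and stored columns never grow, so the answer can be read from the output.

The matrix has $O(rH)$ rows. Building the $y_S$, the vector $\pi$ and all initial segments of the padding takes $O(rH)$ additions, and the columns take $O(rN)$ more. Lemma~\ref{lem:realize} gives a filtration with $n=O(rH)\le N^{1+\eta/3}d^{O(1)}$, and the bound follows.
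\end{proof}

\subsection{Mixed Reduction}

For the mixed reduction we want a bound that does not depend on reproducing its exact choices. We construct a matrix on which it first finds an orthogonal triple and then writes down the short vector of Lemma~\ref{lem:gap}. If there is no such triple, all representatives of the relevant bars will be long.

\paragraph{Layout.}
From the bottom up, the matrix has \emph{driver rows}, \emph{control rows}, \emph{data rows} and \emph{penalty rows}. Its columns are \emph{helpers}, followed by \emph{drivers}.

The helpers have distinct lowest rows, all of them control rows, and they are listed from the lowest of these rows up. Each helper thus lies entirely above the earlier pivots, and the reduction leaves it unchanged.

Each driver owns one driver row, and later drivers own higher rows. A driver may name earlier drivers as its \emph{parents}. Its non-zero entries in the driver rows are in its own row and in those of its parents. We call the part of a column outside the driver rows its \emph{body}. By induction, a stored driver has a single non-zero entry in the driver rows, namely its own. Indeed, the forced additions add precisely the stored parents, after which the driver's own row is its pivot. The optional additions use only helpers.

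\paragraph{Tables.}
The helpers are grouped into tables. A \emph{table} with $T$ rounds and $q$ lanes is specified by vectors $v_{t,\rho}$, for $1\le t\le T$ and $1\le\rho\le q$, supported on the data rows. It owns consecutive control rows $e(t,\rho)$, for $1\le t\le T$ and $0\le\rho\le q+1$, in lexicographic order from the bottom up. It also owns a block of penalty rows with indicator vector $\pi$. The size of this block is one more than the number of non-penalty rows in the whole matrix. The helpers of the table are
\begin{align*}
&e(t,\rho)+e(t+1,\rho)+v_{t,\rho}+v_{t+1,\rho} &&(t<T,\ 1\le\rho\le q),\\
&e(t,\rho)+e(t+1,\rho)+\pi &&(t<T,\ \rho\in\{0,q+1\}),\\
&e(T,0)+\pi .
\end{align*}
For a set of lanes $\Lambda\subseteq\{1,\dots,q\}$, the \emph{state} of the table in round $t$ is
\[
\sigma_t(\Lambda)=e(t,0)+e(t,q+1)+\sum_{\rho\in\Lambda}\bigl(e(t,\rho)+v_{t,\rho}\bigr).
\]

\begin{lemma}\label{lem:table}
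Suppose that after its forced additions a driver has body $z+\sigma_1(\Lambda)$. Suppose that $z$ vanishes on all penalty rows, and on the control rows of this table and of all tables below it. Then the mixed reduction stores the body $z+\sigma_t(\Lambda)$ for some $t$ that minimizes $|z+\sum_{\rho\in\Lambda}v_{t,\rho}|$.
\end{lemma}

\begin{proof}
Let the body be $z+\sigma_t(\Lambda)$ with $t<T$. Its lowest non-zero row is $e(t,0)$, and the helper of that row adds $\pi$. The sweep then uses the helpers of $e(t,\rho)$ for $\rho\in\Lambda$. Next it uses the helper of $e(t,q+1)$, which removes $\pi$ and leaves $z+\sigma_{t+1}(\Lambda)$. In round $T$, the helper of $e(T,0)$ adds $\pi$ for good, because no other table touches these penalty rows.

So the sweep passes through all the bodies $z+\sigma_t(\Lambda)$, and these vanish on the penalty rows. Every other value of the column contains $\pi$ and is longer. Finally, each state has $|\Lambda|+2$ non-zero entries in control rows, and $z$ vanishes on those rows.
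\end{proof}

\paragraph{Registers.}
A \emph{register} $\mathsf A$ is a pair of blocks of data rows of equal size, called its \emph{halves}. It \emph{holds} $x$ in a given column if the first half is $x$ and the second half is the complement of $x$. We write $\reg{v}{A}$ for the vector that equals $v$ on both halves and vanishes elsewhere. If $\mathsf A$ holds $x$, then adding $\reg{v}{A}$ makes it hold $x+v$ and does not change the length of the column. So a table can write to a register without affecting which round is chosen. It reads a register by adding to one half only.

The data rows consist of a block $\mathsf X$ of $H$ rows, a block $\mathsf E$ of $d$ rows, and five registers. These are $\mathsf Y$ for vectors in $\F^d$; $\mathsf A,\mathsf B,\mathsf C$ for vectors in $\F^m$; and $\mathsf O$ for values of the map $\Phi$ of Lemma~\ref{lem:gap}. Let $o$ be the indicator vector of the second halves of all five registers. In $o$, every register holds zero.

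\paragraph{The construction.}
There are three kinds of tables. The control rows of the third kind are lowest, and those of the first kind are highest.
\begin{enumerate}
\item The \emph{search table for $t$} has rounds $t=1,\dots,N$ and one lane for each set $S$. The vector $v_{t,S}$ equals $c_t^Sy_S$ on $\mathsf X$. If $S=\{k\}$, we add $c_t[k]\,\reg{e_k}{Y}$, where $e_k$ is the $k$-th unit vector of $\F^d$. If $S=\emptyset$, we add $\reg{\hat c_t}{C}$. Hence
\begin{equation}\label{eq:first}
\sum_{S\in\Lambda_j}v_{t,S}=(x_{jt}\text{ on }\mathsf X)+\reg{b_j\circ c_t}{Y}+\reg{\hat c_t}{C}.
\end{equation}

\item The \emph{search table for $i$} has rounds $i=1,\dots,N$ and one lane. The vector of round $i$ is
\[
\reg{\hat a_i}{A}+(a_i\text{ on the second half of }\mathsf Y)+(a_i\text{ on }\mathsf E).
\]

\item There are $3m^2$ \emph{output tables}, each with one lane. For $1\le\beta,\gamma\le m$, the table $(a,\beta,\gamma)$ has a round for each $(i',x,x')\in\{1,\dots,N\}\times\F\times\F$, in any order. The vector of this round has $\hat a_{i'}$ on the first half of $\mathsf A$, the bit $x$ in row $\beta$ of the first half of $\mathsf B$, and the bit $x'$ in row $\gamma$ of the first half of $\mathsf C$. To this we add $xx'\,\reg{v}{O}$, where $v$ is the column of $\mat W$ that belongs to the unknown $\xi^a_{i'}[\beta,\gamma]$.

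The other output tables are symmetric. The table $(b,\alpha,\gamma)$ puts $\hat b_{j'}$ on $\mathsf B$ and bits in row $\alpha$ of $\mathsf A$ and row $\gamma$ of $\mathsf C$, and it uses the unknown $\xi^b_{j'}[\alpha,\gamma]$. The table $(c,\alpha,\beta)$ puts $\hat c_{t'}$ on $\mathsf C$ and bits in row $\alpha$ of $\mathsf A$ and row $\beta$ of $\mathsf B$, and it uses $\xi^c_{t'}[\alpha,\beta]$.
\end{enumerate}
In a table with one lane we always take $\Lambda=\{1\}$. For $j=1,\dots,N$ in turn, we append the following drivers.
\begin{center}
\begin{tabular}{lll}
driver & parents & initial body\\\hline
$P_j$ & none & $o+\reg{\hat b_j}{B}+\sigma_1(\Lambda_j)$, in the search table for $t$\\
$Q_j$ & $P_j$ & the first state of the search table for $i$\\
$O_{j,\ell}$, for $1\le\ell\le3m^2$ & $Q_j$ & the first state of the $\ell$-th output table\\
$F_j$ & all $O_{j,\ell}$ & $\reg{f}{O}$
\end{tabular}
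\end{center}
Call the resulting matrix $\mat M$. Every column receives a pivot, so the columns are distinct and non-zero. In the next two lemmas we assume that the random choices of Lemmas~\ref{lem:weight} and~\ref{lem:gap} have succeeded.

\begin{lemma}\label{lem:yes}
If $j$ is the middle index of an orthogonal triple, the mixed reduction stores a column of length at most $7w$ for $F_j$.
\end{lemma}

\begin{proof}
We apply Lemma~\ref{lem:table} to $P_j$, $Q_j$ and the $O_{j,\ell}$ in turn. Its hypothesis holds each time, because an inherited body has no penalty entries and has control entries only in higher tables.

For $P_j$, equation~\eqref{eq:first} shows that the length in round $t$ is $|x_{jt}|$ plus a constant. By Lemma~\ref{lem:weight}, the chosen $t$ extends to an orthogonal triple together with $j$. In the stored column, $\mathsf Y$ holds $b_j\circ c_t$, $\mathsf B$ holds $\hat b_j$, and $\mathsf C$ holds $\hat c_t$.

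For $Q_j$, consider round $i$ and a coordinate $k$ with $a_i[k]=1$. It adds one entry on $\mathsf E$. On the second half of $\mathsf Y$, it removes an entry if $b_j[k]c_t[k]=0$ and adds one otherwise. So the length is $2|a_i\circ b_j\circ c_t|$ plus a constant, and the chosen $i$ makes $(i,j,t)$ orthogonal. Let $z$ be the stored body of $Q_j$. In it, the registers $\mathsf A,\mathsf B,\mathsf C,\mathsf O$ hold $\hat a_i,\hat b_j,\hat c_t,0$.

In the output table $(a,\beta,\gamma)$, the length in round $(i',x,x')$ is a constant plus
\[
|\hat a_i+\hat a_{i'}|+|\hat b_j[\beta]+x|+|\hat c_t[\gamma]+x'| .
\]
By Lemma~\ref{lem:gap}(1), the unique minimizer is $(i,\hat b_j[\beta],\hat c_t[\gamma])$. Its state contains, on both halves of $\mathsf O$, the column of $\mat W$ for $\xi^a_i[\beta,\gamma]$ multiplied by $\hat b_j[\beta]\hat c_t[\gamma]$. The same reasoning applies to the other output tables. Thus the $3m^2$ chosen states sum to $\mat W\xi$ on each half of $\mathsf O$, where $\xi$ is as in Lemma~\ref{lem:gap}(2).

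The stored body of $O_{j,\ell}$ is $z$ plus its chosen state. The forced additions to $F_j$ add all these bodies, and $z$ cancels because $3m^2$ is even. The resulting column has one entry in the driver rows, $9m^2$ entries in the control rows, at most $3m$ entries on $\mathsf A,\mathsf B,\mathsf C$, and $\Phi(\xi)$ on each half of $\mathsf O$. It vanishes elsewhere. Its length is at most $1+9m^2+3m+6w\le7w$. This column is the first candidate of the mixed reduction, so the stored one is no longer.
\end{proof}

\begin{lemma}\label{lem:no}
If no triple is orthogonal, then for every $j$, every representative of the pivot of $F_j$ has length at least $\kappa w/4$.
\end{lemma}

\begin{proof}
A representative is a sum of columns of $\mat M$, none of them after $F_j$. It has a $1$ in the driver row of $F_j$ and vanishes in the driver rows of all $F_{j'}$ with $j'<j$, since these are lower. No $F_{j'}$ is a parent, so its driver row is non-zero in only one column of $\mat M$. The sum therefore includes $F_j$ and no other $F_{j'}$.

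On the first half of $\mathsf O$, the column $F_j$ equals $f$, and every column other than the $F_{j'}$ lies in the column space of $\mat W$. So the representative restricts to $\Phi(\xi)$ for some $\xi$, and Lemma~\ref{lem:gap}(3) applies.
\end{proof}

\paragraph{Size Analysis.}
Call a quantity \emph{small} if it is bounded by a fixed polynomial in $\kappa$, $r$ and $\log N$. Then $d$, $m$, $w$ and the lengths of the columns of $\mat W$ are small. There is a small number of tables, each with at most $4N$ rounds and $r$ lanes. So the number of columns is at most $N$ times a small factor. The number of non-penalty rows is at most $H$ times a small factor, and hence so is the number of all rows.

To build $\mat M$ by additions, first build the vectors $y_S$, the penalty vectors of all tables, $o$ and $\reg{f}{O}$. Their number is small, and each costs at most one addition per row. Every column of $\mat M$ is then a sum of a small number of these vectors and of unit vectors. Lemma~\ref{lem:realize} gives a filtration whose size $n$ satisfies
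\begin{equation}\label{eq:size}
n\le H\,(\kappa r\log N)^{C}
\end{equation}
for an absolute constant $C$. Increasing $C$ if necessary, the whole construction runs in time proportional to this bound.

\begin{theorem}\label{thm:mixed}
There is an absolute constant $c>0$ such that the following holds for all $2\le\chi\le3$ and $0<\eta\le1$. Suppose an algorithm runs in $O(n^\chi)$ time on two-dimensional simplicial filtrations with $n$ simplices. Suppose it returns, for every finite bar in dimension one, a death representative over $\F$ that is at most $n^{c\eta}$ times as long as the one stored by the mixed reduction. Then 3-OV can be solved in time $N^{\chi+\eta}d^{O(1)}$.
\end{theorem}

\begin{proof}
Put $c=1/(48C)$, $\nu=\eta/(12C)$, $s=\lceil24/\eta\rceil$ and $\kappa=\lceil N^\nu\rceil r$. We may assume that $N$ exceeds a constant depending on $\eta$. Since $H\le2N^{1+\eta/6}$, the right-hand side of~\eqref{eq:size} is at most $N^{1+\eta/3}r^{2C}$. As $c\eta=\nu/4$, it follows that
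\[
n^{c\eta}\le N^{\nu/2}\,r^{\eta/24}\le\kappa N^{-\nu/2}<\kappa/28 .
\]
Run the algorithm on the filtration. Accept if, for some $j$, it returns a cycle shorter than $3\kappa w/4$ for the bar ended by the triangle of column $F_j$.

If there is an orthogonal triple, Lemmas~\ref{lem:yes} and~\ref{lem:realize}(1) give a $j$ whose mixed cycle has length at most $21w$. The returned cycle has length at most $21w\,n^{c\eta}<3\kappa w/4$, and we accept. If there is none, Lemmas~\ref{lem:no} and~\ref{lem:realize}(2) show that all representatives of these bars have length at least $3\kappa w/4$, and we reject.

Our random choices add at most $3/N$ to the error probability, which a constant number of repetitions absorbs. Since $r\le(d+1)^s$ and $\chi\le3$, the total time is $N^{\chi+\eta}d^{O(1)}$.
\end{proof}

Taking $\chi=3-\varepsilon$ and $\eta=\varepsilon/2$ in Theorems~\ref{thm:swap} and~\ref{thm:mixed} gives the lower bounds.

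\begin{corollary}
Assume Hypothesis~\ref{hyp} and let $0<\varepsilon\le1$. On two-dimensional simplicial filtrations over $\F$, no $O(n^{3-\varepsilon})$-time algorithm computes the output of the swap reduction. Nor can such an algorithm return, for every finite bar, a death representative at most $n^{c\varepsilon/2}$ times as long as the mixed one.
\end{corollary}

\section{Discussion}

The speed-up of~\cite{MS} extends from the two extreme reductions to all local ones. Under the 3-OV hypothesis, it fails for a reduction that merely chooses where to stop between the extremes by comparing lengths. Under that hypothesis, every $O(n^{3-\varepsilon})$-time algorithm for death representatives sometimes returns a cycle polynomially longer than the one this heuristic finds.

Several questions remain. Theorem~\ref{thm:mixed} compares lengths bar by bar, and we have not proved a similar gap for the total length of the basis. The hard complexes are abstract, so the bounds say nothing about Vietoris--Rips or alpha filtrations. Theorem~\ref{thm:convert} uses dense boundary matrices, which leaves open the cost of converting between lazy and exhaustive representatives of a simplicial filtration. Finally, our constant $c$ is small. What is the best approximation of the mixed lengths that is achievable in matrix multiplication time?

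\end{document}
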